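# Paracoherent Argumentation meets Stable Roommates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paracoherent semantics repairs an argumentation framework without stable extensions by using the attacks of a subset-minimal set of arguments, called a stabilizer. It was motivated by small instances of the Stable Roommates Problem, on which it houses as many persons as possible and keeps the outsider alone. We study what it does on arbitrary instances with strict preferences. The least size of a stabilizer is the number of odd parties of length at least three in Tan's stable partition. Extensions with a stabilizer of this size obey a rural hospitals theorem. Credulous reasoning, skeptical reasoning and verification for them take polynomial time, and they can be listed with polynomial delay. With subset-minimal stabilizers the rural hospitals theorem fails, and all three tasks are complete for the second level of the polynomial hierarchy. This holds even when preference lists have length at most three and the framework has a single cycle. In particular, verification is $\Sigma_2^P$-complete, whereas it is in coNP for the semi-stable and stage semantics.

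## 1 Introduction

Stable matching has been an application of abstract argumentation since the work of Dung (1995). In the Stable Roommates Problem (SRP), each person ranks the persons with whom he or she would share a room. The possible pairs become the arguments of an argumentation framework (AF), and one pair attacks another if their common member prefers it. The stable extensions of this AF are the stable matchings, and there may be none.

For AFs without stable extensions, Amendola and Ricca (2019) proposed *paracoherent extensions*. A conflict-free set may borrow the attacks of a further set of arguments, its *stabilizer*, in order to become stable. The stabilizer must be minimal with respect to inclusion.

Their motivating example is an instance of SRP. John, Annie and Mark have cyclic preferences, and all three rank Shrek last. No matching is stable. Still, two things are expected of a solution: few persons should be left without a roommate, and Shrek should remain alone. The paracoherent extensions of the example meet both expectations, while its semi-stable and stage extensions do not.

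In this paper we ask whether this behaviour persists on *every* instance of SRP with strict preferences. The question can be made precise through the stable partitions of Tan (1991). These assign to each instance a number $q$ of irreducible odd preference cycles and a set $Z$ of *outsiders*. In the example, $q=1$ and $Z=\{\text{Shrek}\}$.

The answer depends on how stabilizers are minimized. We first prove that the least size of a stabilizer is $q$, as a case of an exact formula that allows each person to demand a minimum quality of partner. An extension with a stabilizer of size $q+k$ houses at most $k$ outsiders, and it has at most $k$ fewer pairs than any other matching that admits a stabilizer. Hence the extensions with $k=0$, which we call *optimal*, always meet both expectations. Reasoning with them takes polynomial time.

Next, we show that both expectations fail for subset-minimal stabilizers. A paracoherent extension can house an outsider, and it can consist of four pairs when the optimal ones house all but three of arbitrarily many persons.

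Finally, we prove that deciding whether a given outsider is alone in every paracoherent extension is $\Pi_2^P$-complete. Credulous reasoning and verification are $\Sigma_2^P$-complete, and skeptical reasoning is $\Pi_2^P$-complete. These bounds hold for lists of length at most three and AFs whose only cycle is a triangle. For lists of length at most two, every paracoherent extension is optimal.

## 2 Preliminaries

We fix notation for argumentation and recall the one result on roommates that our proofs use.

### 2.1 Paracoherent Argumentation Semantics

An AF is a finite directed graph $F=(Ar,att)$, whose nodes are *arguments* and whose edges are *attacks*. For $A\subseteq Ar$, let $A^+$ be the set of arguments attacked by members of $A$. The set $A$ is a *stable extension* if $A^+=Ar\setminus A$. Every acyclic AF has one (Dung 1995), and a directed odd cycle has none.

**Definition 1** (Amendola and Ricca 2019). A set $S\subseteq Ar$ is a *stabilizer of* $A$ if $A^+\cup S^+=Ar\setminus A$. It is a *stabilizer* if it is a stabilizer of some set. It is *minimal* if no proper subset of it is a stabilizer. A set $A$ is a *paracoherent extension* if some minimal stabilizer is a stabilizer of $A$.

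Equivalently, $S$ is a stabilizer of $A$ exactly when $A$ is a stable extension of the AF obtained by deleting $S^+$.

For a given semantics, *credulous reasoning* asks whether an argument lies in some extension, and *skeptical reasoning* asks whether it lies in all of them. *Verification* asks whether a given set is an extension.

### 2.2 Stable Roommates and Stable Partitions

An *instance* $I$ consists of a finite simple graph $(V,E)$ and, for each $v\in V$, a strict linear order $\succ_v$ on $v$ and its neighbours, in which $v$ comes last. We call the vertices *persons* and the edges *pairs*. The *list* of $v$ is the sequence of its neighbours, best first.

The AF $F_I$ has the pairs as arguments, and $uv$ attacks $uw$ if $v\succ_u w$. Its conflict-free sets are the matchings, so every set that admits a stabilizer is a matching. A matching *houses* the members of its pairs and leaves the other persons *alone*.

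**Definition 2** (Tan 1991). A *stable partition* is a permutation $\sigma$ of $V$, with inverse $\pi$, such that each $\sigma(v)$ is $v$ or a neighbour of $v$, and

- (T1) $\sigma(v)\succeq_v\pi(v)$ for all $v\in V$;
- (T2) for every $uv\in E$, we have $\pi(u)\succeq_u v$ or $\pi(v)\succeq_v u$.

The cycles of $\sigma$ are called *parties*.

Tan (1991) proved that every instance has a stable partition, that one can be computed in polynomial time, and that all stable partitions of an instance have the same parties of odd length. See also Manlove (2013, Section 4.3).

By an *odd party* we mean a party of odd length at least three. Let $q(I)$ be the number of odd parties. Let $Z(I)$ be the set of fixed points, which we call *outsiders*, and put
$$\mu(I)=\tfrac12\big(|V|-|Z(I)|-q(I)\big).$$

**Example 1.** The instance of the Introduction has the lists
$$j:\ a,m,s\qquad\quad a:\ m,j,s\qquad\quad m:\ j,a,s.$$
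Amendola and Ricca leave Shrek's own options unranked. Here he may rank $j,a,m$ in any order. The parties $(j\,a\,m)$ and $(s)$ form a stable partition, so $q=1$, $Z=\{s\}$ and $\mu=1$.

## 3 Stabilizers of Roommates Frameworks

In this section we define optimal extensions, and we describe stabilizers in terms of persons.

**Definition 3** (Optimal extension). A set is an *optimal extension* of $F$ if it admits a stabilizer of least cardinality among all stabilizers of $F$.

Every optimal extension is paracoherent. Intuitively, a pair in a stabilizer of $F_I$ stands for a person who waits for an unavailable partner and meanwhile refuses everybody worse.

**Definition 4** (Profile). A *choice map* is a map $x:V\to V$ such that each $x(v)$ is $v$ or a neighbour of $v$. Under $x$, a pair $uv$ is

- *mutual* if $x(u)=v$ and $x(v)=u$;
- *beaten at* $u$ if $x(u)\succ_u v$, and *beaten* if it is beaten at $u$ or at $v$.

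A *profile* is a choice map under which every pair is mutual or beaten.

No pair is both mutual and beaten. For a profile $x$, let $A(x)$ be the matching of mutual pairs. A person $v$ left alone by $A(x)$ is *idle* if $x(v)=v$, and *waiting* otherwise. Let $N(x)$ and $H(x)$ be the sets of idle and waiting persons, respectively. Put $S(x)=\{v\,x(v)\mid v\in H(x)\}$. The pairs of $S(x)$ are not mutual, so $|S(x)|=|H(x)|$.

**Example 2.** In Example 1, let $x(j)=a$, $x(a)=j$, $x(m)=j$ and $x(s)=s$. Then $ja$ is mutual, $jm$ is beaten at $j$, and $am$ is beaten at $m$. Each pair containing $s$ is beaten at its other member. Thus $x$ is a profile in which Mark waits for John and Shrek is idle.

For $X\subseteq E$, let $x_X(v)$ be the best partner of $v$ among the pairs of $X$, or $v$ itself if $v$ is in no pair of $X$. By the definition of $F_I$, the set $X^+$ consists of the pairs beaten under $x_X$.

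**Proposition 1.** *Let $I$ be an instance.*

1. *If $x$ is a profile, then $S(x)$ is a stabilizer of $A(x)$, and $x=x_{A(x)\cup S(x)}$.*
2. *If $S$ is a stabilizer of $A$, then $x=x_{A\cup S}$ is a profile with $A(x)=A$ and $S(x)\subseteq S$.*

*Proof.* (1) The set $X=A(x)\cup S(x)$ consists of the pairs $u\,x(u)$ with $u$ not idle. If $v=x(u)\ne u$, then $uv$ is not beaten at $u$. So it is mutual or beaten at $v$, and in both cases $x(v)\succeq_v u$. It follows that $x_X=x$. Hence $X^+$ is the set of beaten pairs, which is $E\setminus A(x)$.

(2) Since $(A\cup S)^+=E\setminus A$, the beaten pairs are exactly those outside $A$. A pair of $A$ belongs to $A\cup S$ and is not beaten, so it is mutual. Thus $x$ is a profile and $A(x)=A$. Finally, $S(x)\subseteq(A\cup S)\setminus A\subseteq S$. ∎

## 4 Relation with Stable Partitions

In this section we compute the least size of a stabilizer and describe the extensions whose stabilizers are small. We allow side conditions from the start, because Section 5.1 needs them.

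**Definition 5** (Demand). A *demand* is an arbitrary choice map $d$. A profile $x$ *meets* $d$ if $x(v)\succeq_v d(v)$ for all $v$. The instance $I_d$ is obtained from $I$ by deleting the pairs beaten under $d$.

If $d$ is the identity, then every profile meets $d$, and $I_d=I$.

The following inequality is our main tool. It charges one waiting person for each odd party, and one more for each discrepancy between the idle persons and the outsiders.

**Theorem 1.** *Let $x$ be a profile of $I$ that meets a demand $d$. Then*
$$|H(x)|\ \ge\ q(I_d)+|Z(I_d)\setminus N(x)|+|N(x)\setminus Z(I_d)|.$$

*Proof.* Write $H,N,q,Z$ for the objects in the statement. Let $\sigma$ be a stable partition of $I_d$, with inverse $\pi$. Define the disjoint sets
$$U=\{v\mid x(v)\succ_v\pi(v)\},\qquad D=\{v\mid \pi(v)\succeq_v x(v)\text{ and }\sigma(v)\succ_v x(v)\}.$$
We compare their sizes in two ways.

First we count along the parties. Let $v\in D$ and $w=\sigma(v)$. Since $w\succ_v x(v)$, we have $w\neq v$, and the pair $vw$ is neither mutual nor beaten at $v$. So it is beaten at $w$, that is, $x(w)\succ_w v=\pi(w)$. Hence $\sigma(D)\subseteq U$, and every party $C$ satisfies $|U\cap C|\ge|D\cap C|$.

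If $C$ is an odd party, then $\sigma(v)\succ_v\pi(v)$ for all $v\in C$. So $C\subseteq U\cup D$, and the inequality is strict because $|C|$ is odd. It is also strict for a party $\{v\}$ with $v\in Z\setminus N$, since such a $v$ lies in $U$. Summing over all parties gives
$$|U|-|D|\ \ge\ q+|Z\setminus N|.\tag{1}$$

Next we count along the mutual pairs. Let $u\in U\setminus H$. Members of $U$ are not idle, so $u$ lies in a mutual pair $uv$. As $x$ meets $d$, this pair belongs to $I_d$. From $v\succ_u\pi(u)$, (T1) and (T2), we get
$$\sigma(v)\succeq_v\pi(v)\succeq_v u=x(v).$$
Moreover $\sigma(v)\ne u$, because $\pi(u)\neq v$. Hence $v\in D\setminus N$.

The map $u\mapsto v$ is injective, so $|U\setminus H|\le|D\setminus N|$. Also $N\setminus Z\subseteq D$, directly from the definitions. Therefore
$$|U|-|H|\ \le\ |D|-|N\setminus Z|.\tag{2}$$
Inequalities (1) and (2) give the result. ∎

The bound yields an exact formula.

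**Theorem 2.** *Let $d$ be a demand for $I$. The minimum of $|S|$ over all $(A,S)$ such that $S$ is a stabilizer of $A$ and $x_{A\cup S}$ meets $d$ is*
$$c(d)=q(I_d)+|\{v\in Z(I_d)\mid d(v)\ne v\}|.$$
*A minimizing $(A,S)$ can be computed in polynomial time.*

*Proof.* By Proposition 1, we have to minimize $|H(x)|$ over the profiles $x$ that meet $d$. In such a profile, no person with $d(v)\ne v$ is idle. So Theorem 1 gives $|H(x)|\ge c(d)$.

For the converse, compute a stable partition $\sigma$ of $I_d$. For a fixed point $v$, put $x(v)=d(v)$. For each party $(v_1\,\dots\,v_k)$ with $k\ge2$, put
$$x(v_i)=\sigma(v_i)\ \text{ for odd } i,\qquad x(v_i)=\pi(v_i)\ \text{ for even } i.$$
Then $v_1v_2,\ v_3v_4,\dots$ are mutual. Every $v$ satisfies $x(v)\succeq_v\pi(v)$. Every $v$ also satisfies $x(v)\succeq_v d(v)$, because the pairs of $I_d$ are not beaten under $d$.

We check that $x$ is a profile of $I$. A pair outside $I_d$ is beaten under $d$, and hence under $x$. For a pair $uv$ of $I_d$, we may assume by (T2) that $\pi(u)\succeq_u v$. If $uv$ is not beaten at $u$, then $x(u)=\pi(u)=v$. In this case $u$ has an even index or lies in a party of length two, so $uv$ is mutual.

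Only the last members of the odd parties and the fixed points with $d(v)\neq v$ can be waiting. Thus $|H(x)|\le c(d)$. ∎

We can now answer the question of the Introduction for stabilizers of least, or nearly least, size.

**Theorem 3.** *Let $I$ be an instance. The least size of a stabilizer of $F_I$ is $q(I)$. If $A$ admits a stabilizer of size $q(I)+k$, then*

1. *$A$ houses at most $k$ outsiders; and*
2. *$\mu(I)-k\le|A|\le\mu(I)$.*

*In particular, every optimal extension leaves all outsiders alone and has exactly $\mu(I)$ pairs. No matching that admits a stabilizer has more pairs.*

*Proof.* The first claim is Theorem 2 for the identity demand.

Write $q=q(I)$ and $Z=Z(I)$. Let $S$ be a stabilizer of $A$ of size $q+k$. Let $H$ and $N$ be the sets of waiting and idle persons of $x_{A\cup S}$. By Proposition 1 and Theorem 1,
$$q+|Z\setminus N|+|N\setminus Z|\ \le\ |H|\ \le\ q+k.$$
A housed outsider belongs to $Z\setminus N$, which proves (1).

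The number of persons left alone is $|H|+|N|$. This is at least $q+|Z\setminus N|+|N|\ge q+|Z|$. It is at most $(q+k)+(|Z|+k)$, since $|N\setminus Z|\le k$. This proves (2). ∎

When a stable matching exists, $q=0$ and the optimal extensions are the stable matchings. Theorem 3 then says that all of them leave the same persons alone. This is the roommates form of the rural hospitals theorem (Gusfield and Irving 1989, Theorem 4.5.2).

Minimality with respect to inclusion gives no bound on $k$, and both expectations can fail.

**Example 3.** For $m\ge2$, consider the following $2m+7$ persons.
$$\begin{array}{lll}
z':\ z & z:\ z',a_1,\dots,a_m & a_i:\ z,o,r_i\quad(1\le i\le m)\\
o:\ a_1,\dots,a_m,t\quad & r_i:\ a_i\quad(1\le i<m)\quad & r_m:\ a_m,s\qquad s:\ r_m\\
t:\ o,t_1,t_2 & t_1:\ t_2,t & t_2:\ t,t_1
\end{array}$$
A stable partition has the parties $(z\,z')$, $(a_1\,o)$, $(a_i\,r_i)$ for $i\ge2$, $(t\,t_1\,t_2)$, $(r_1)$ and $(s)$. So $q=1$, and every optimal extension has $m+2$ pairs and leaves $s$ alone.

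The set $K=\{za_1,\dots,za_m\}$ is a stabilizer of $A=\{zz',\,ot,\,t_1t_2,\,r_ms\}$. To see that it is minimal, let $K'\subsetneq K$, and let $i$ be least with $za_i\notin K'$. After $K'^+$ is deleted, a stable extension must contain $zz'$, and hence $a_io$. So it does not contain $ot$. The directed triangle on $tt_1,tt_2,t_1t_2$ is then not attacked from outside, and no stable extension exists.

Thus $A$ is a paracoherent extension that houses the outsider $s$ and has only four pairs.

This example also shows that Theorem 3 is sharp. Equality in (1) is attained by $k$ disjoint copies of the case $m=2$. Deleting $s$ gives an extension with $3=\mu-k$ pairs, where $k=m-1$.

## 5 Computational Complexity

In this section we prove the following classification for the AFs $F_I$.

| Extensions | Lists | Credulous | Skeptical | Verification |
|---|---|---|---|---|
| optimal | arbitrary | in P | in P | in P |
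| paracoherent | length $\le2$ | in P | in P | in P |
| paracoherent | length $\le3$ | $\Sigma_2^P$-complete | $\Pi_2^P$-complete | $\Sigma_2^P$-complete |
| paracoherent | complete | $\Sigma_2^P$-complete | $\Pi_2^P$-complete | $\Sigma_2^P$-complete |

### 5.1 Optimal Extensions

Theorem 2 finds one optimal extension, by leaving out one member of each odd party. Not every optimal extension arises in this way. For instance, take the lists of Example 3 with $m=1$, and delete $r_1$ and $s$. Then $\{zz',ot,t_1t_2\}$ is optimal, and it houses the whole odd party. Demands give access to all optimal extensions.

**Theorem 4.** *Given an instance $I$ and sets $T\subseteq E$ and $Y\subseteq V$, one can decide in polynomial time whether some optimal extension contains $T$ and leaves every member of $Y$ alone. Consequently, credulous reasoning, skeptical reasoning and verification for the optimal extensions of $F_I$ are in P, and these extensions can be listed with polynomial delay.*

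*Proof.* Write $q=q(I)$ and $Z=Z(I)$. Consider the following requirements on a profile $x$.

- (R1) For every $uv\in T$, in both orientations: $x(u)\succeq_u v$, and $x(w)\succ_w u$ for all $w$ with $w\succ_u v$.
- (R2) For every $y\in Y\setminus Z$, with first choice $f$: $x(y)\succeq_y f$ and $x(f)\succ_f y$.

A first choice exists in (R2), since a person with an empty list is an outsider. If some requirement asks a person to do better than his or her first choice, we answer no. Otherwise, the requirements together say that $x$ meets a single demand $d$, obtained by keeping the strongest requirement on each person. We answer yes exactly when $T$ is contained in $I_d$ and $c(d)=q$.

Suppose that a suitable extension $A$ exists, with a stabilizer $S$ of size $q$. Let $x=x_{A\cup S}$. By Theorem 1, $|H(x)|=q$ and $N(x)=Z$. So all members of $Y\setminus Z$ are waiting.

Now let every waiting person point to his or her first choice instead. Mutual pairs stay mutual and beaten pairs stay beaten. So we obtain a profile with the same mutual pairs and the same waiting persons.

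This profile satisfies the requirements. The weak inequalities are immediate. Each pair $uw$ in (R1) is neither mutual nor beaten at $u$, so it is beaten at $w$. Likewise each pair $yf$ in (R2) is beaten at $f$. Hence $d$ is defined, the mutual pairs in $T$ belong to $I_d$, and $c(d)\le q$. Theorem 3 then gives $c(d)=q$.

Conversely, suppose that we answer yes. Let $x$ be the profile built in the proof of Theorem 2. Then $A(x)$ is optimal. By (R1), every pair that shares exactly one person with a pair of $T$ is beaten under $d$. So each pair of $T$ is a connected component of $I_d$. By (T2) it is a party, and hence it lies in $A(x)$. The members of $Y\setminus Z$ are alone by (R2), and those of $Y\cap Z$ are alone by Theorem 3.

For credulous reasoning on a pair $e$, take $T=\{e\}$ and $Y=\emptyset$. To verify $A$, take $T=A$ and let $Y$ consist of the persons in no pair of $A$. A pair $uv$ is missing from some optimal extension exactly when some optimal extension leaves $u$ alone or contains a pair $uw$ with $w\ne v$. This decides skeptical reasoning.

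To list the extensions, search depth first. At each node, branch on the roommate of the next undecided person, or on that person being alone. Enter only the branches that pass the test. The depth is at most $|V|$, and the leaves are the optimal extensions, each occurring once. ∎

**Corollary 1.** *If all lists have length at most two, then every paracoherent extension of $F_I$ is optimal. Hence the three tasks are in P for paracoherent semantics on such instances.*

*Proof.* A set is a minimal stabilizer exactly when its restriction to each connected component is one. A component without an odd party has $\emptyset$ as its only minimal stabilizer. A component with an odd party consists of that party, so its AF is a directed odd cycle. There $\emptyset$ is not a stabilizer, but every single pair is. Hence all minimal stabilizers have size $q(I)$. ∎

### 5.2 Networks of Pairs

The lower bounds face two obstacles. A person can share a room with only one other person, which prevents the usual copying of truth values. Moreover, a stabilizer may contain any pair, so it can interfere with any gadget. This subsection deals with the first obstacle, and the next one deals with the second.

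**Definition 6** (Network). A *network* is a sequence of distinct pairs, together with a distinguished person $t$. In its instance, each person ranks his or her pairs in the order of the sequence, earlier pairs being better. Two further persons are added, with lists $t_1:\ t_2,t$ and $t_2:\ t,t_1$. Finally, $t_1,t_2$ are appended to the list of $t$, in this order.

The three *triangle pairs* form the cycle $tt_1\to tt_2\to t_1t_2\to tt_1$, and they attack no other pair. A network pair is attacked only by earlier network pairs. Hence the triangle is the only cycle of the AF.

Given a set $S$ of pairs, which we call *selected*, the *run of $S$* is defined as follows. Every person holds a bit, initially $1$. We use the same letter for a person and for that person's bit. The network pairs are processed in order. A pair $uv$ is *accepted* if both bits are $1$ when it is reached. If $uv\in S$, both bits then become $0$. Otherwise they are updated by
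$$(u,v)\ \mapsto\ (u\wedge\neg v,\ v\wedge\neg u).\tag{3}$$

**Proposition 2.** *The following hold in the instance of a network.*

1. *If $S$ is a stabilizer of $A$, then the network pairs in $A$ are those accepted in the run of $S$.*
2. *A set $S$ of network pairs is a stabilizer if and only if $t$ ends the run of $S$ with bit $0$. In that case it is a stabilizer of exactly one set, formed by the accepted pairs and $t_1t_2$.*
3. *Each triangle pair, on its own, is a stabilizer.*

*Proof.* By induction along the sequence, a person has bit $0$ exactly when he or she belongs to an already processed pair that is accepted or selected. So a network pair is accepted exactly when no accepted or selected pair attacks it. This is the condition $A=E\setminus(A\cup S)^+$ restricted to network pairs, and by induction it has only one solution. This proves (1).

For (2), suppose that $t$ ends with bit $0$. Then $tt_1$ and $tt_2$ are attacked, and $t_1t_2$ is the only triangle pair in $A$. If $t$ ends with bit $1$, no accepted or selected pair attacks the triangle, and the triangle has no stable extension.

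For (3), deleting the argument attacked by a triangle pair leaves an acyclic AF. ∎

We build networks by appending pairs. A *wire* is a person who has so far occurred in at most two pairs. Each operation below uses up its input wires and produces output wires. The stated behaviour follows from (3), provided that no pair of the operation is selected.

- **Negation.** Append $uu'$, where $u'$ is a new person. Then $u'$ carries $\neg u$. Two negations *renew* a wire: they move its bit to a person who occurs in only one pair.
- **Gate.** Renew two wires and append the pair formed by the two resulting persons. These are again wires, and they carry $(u\wedge\neg v,\ v\wedge\neg u)$.
- **Comparator.** Negate $v$, apply a gate, and negate the second output. The outputs carry $(u\wedge v,\ u\vee v)$.
- **Equivalence.** Apply a gate, take the disjunction of its outputs with a comparator, and negate it. The output carries $u\leftrightarrow v$.

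Thus we can evaluate any formula over $\neg,\wedge,\vee,\leftrightarrow$ in which each wire occurs at most once. We can also sort the bits of $k$ wires with $O(k^2)$ comparators.

A variable that is needed $k$ times is represented by a *bundle* of $k+2$ input wires. We sort the bundle and apply an equivalence to its first and last wires. The resulting *agreement wire* carries $1$ exactly when all $k+2$ input bits are equal. In that case the other $k$ wires are *copies* of their common value.

To *test* a formula, we evaluate it, negate the result, and let $t$ be the new person of this negation. So $t$ ends with bit $0$ exactly when the formula is true. Since $t$ occurs in one network pair, its list has length three. No operation gives anybody more than three pairs.

### 5.3 Paracoherent Extensions

Call an instance *tight* if its lists have length at most three, the only cycle of $F_I$ is a triangle, and $q(I)=1$.

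Both reductions start from a formula
$$\Phi=\exists\xi_1\dots\exists\xi_\ell\ \forall\eta_1\dots\forall\eta_p\ \varphi(\xi,\eta),\qquad \ell,p\ge1,$$
with $\varphi$ quantifier-free. Deciding the truth of $\Phi$ is $\Sigma_2^P$-complete (Stockmeyer 1976).

The upper bounds have a common proof. Guess $A$ and $S$, and check that $S$ is a stabilizer of $A$. Then ask an NP oracle whether some proper subset of $S$ is a stabilizer. For skeptical questions, apply this to the complement.

In the first reduction we do not try to prevent interference with the gadgets. Instead, the extension records which inputs the stabilizer has touched. Minimality then forces these inputs to have the intended value.

**Theorem 5.** *For paracoherent semantics on tight instances, credulous reasoning is $\Sigma_2^P$-complete and skeptical reasoning is $\Pi_2^P$-complete. On the same instances, it is $\Pi_2^P$-complete to decide whether a given outsider is alone in every paracoherent extension.*

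*Proof.* Take new variables $\bar\xi_1,\dots,\bar\xi_\ell$ and $\omega$, and let
$$\psi=\bigwedge_i(\xi_i\leftrightarrow\neg\bar\xi_i)\ \wedge\ \Big(\big(\omega\wedge\bigwedge_j\eta_j\big)\vee\big(\neg\omega\wedge\neg\varphi(\xi,\eta)\big)\Big).$$
We identify a model with its set of true variables. For $\alpha\in\{0,1\}^\ell$, put
$$M_\alpha=\{\xi_i\mid\alpha_i=1\}\cup\{\bar\xi_i\mid\alpha_i=0\}\cup\{\eta_1,\dots,\eta_p,\omega\}.$$
This is a model of $\psi$. A proper subset of it is a model exactly when it keeps the same $\xi_i$ and $\bar\xi_i$, omits $\omega$, and falsifies $\varphi$. Hence $\Phi$ is true if and only if some $M_\alpha$ is a minimal model of $\psi$.

*Construction.* A *switch* has five new persons and the pairs
$$zz',\quad za,\quad zb,\quad ao,\quad bo,$$
in this order. Its outputs are the wires $o$ and $b$. The switch is *on* if $o=1$ after these pairs, and *flagged* if $b=0$ after these pairs. Let $K=\{za,zb\}$. A direct run shows the following.

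- If no pair of the switch is selected, it is off and not flagged.
- If its selected pairs are those of $K$, it is on and flagged.
- If its selected pairs form a proper subset of $K$, it is off.

The network has three consecutive parts.

The first part has $k+2$ switches for each variable that occurs $k$ times in $\psi$. Their $o$-wires form the bundle of that variable. A variable is *flagged* if all its switches are flagged.

The second part, the *checker*, sorts the bundles. It then tests the conjunction of $\psi$ and all agreement wires, using a separate copy for each occurrence of a variable. Suppose that only switch pairs are selected. Then $t$ ends with bit $0$ exactly when every bundle is constant and the resulting assignment satisfies $\psi$.

The third part, the *monitor*, uses the $b$-wires to evaluate the following statement: $\omega$ and all $\eta_j$ are flagged, and for each $i$ at least one of $\xi_i,\bar\xi_i$ is flagged. Each $b$-wire occurs once in this statement. Let $r$ be the output wire. The monitor ends with a pair $rs$, where $s$ is new.

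The construction takes polynomial time. The checker and the monitor have no person in common. So the final bit of $t$ depends only on which switches are on and which checker pairs are selected.

The empty set is not a model of $\psi$. By Proposition 2, it is not a stabilizer, while each triangle pair is one. So $q=1$ by Theorem 3, and the instance is tight.

If the stabilizer is a single triangle pair, no switch is flagged, so $rs$ is not accepted. Then $s$ is idle for a stabilizer of size $q$. By Theorem 1, $s$ is an outsider.

We claim that $rs$ lies in some paracoherent extension if and only if $\Phi$ is true.

*Suppose that $M_\alpha$ is a minimal model.* Let $S$ be the union of the sets $K$ over all switches of the variables in $M_\alpha$. Then $S$ is a stabilizer, and $rs$ is accepted in its run. Passing to a proper subset of $S$ turns at least one switch off and turns none on. The checker then sees a non-constant bundle or a proper subset of $M_\alpha$, so $t$ ends with bit $1$. Hence $S$ is minimal.

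*Suppose that $S$ is a minimal stabilizer of a set containing $rs$.* If $S$ contained a triangle pair, it would consist of that pair alone, and $rs$ would not be accepted. So $S$ consists of network pairs. It contains no monitor pair, since such pairs do not affect $t$.

Every flagged switch contains a pair of $S$. It is also on. Otherwise, removing all its pairs from $S$ would leave it off and leave $t$ unchanged, contrary to minimality.

Since $rs$ is accepted and no monitor pair is selected, there is an $\alpha$ such that all variables of $M_\alpha$ are flagged. For $M\subsetneq M_\alpha$, let $S_M$ consist of the pairs of $S$ that lie in switches of variables of $M$. Then $S_M\subsetneq S$. In the run of $S_M$, exactly the switches of the variables of $M$ are on, and no checker pair is selected. As $S_M$ is not a stabilizer, $M$ is not a model of $\psi$. Hence $M_\alpha$ is a minimal model.

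This proves the claim. Since $rs$ is the only pair containing $s$, it gives the results on credulous reasoning and on outsiders.

For skeptical reasoning, append one more pair $ss'$, where $s'$ is new. The instance remains tight and has the same minimal stabilizers. None of them contains $rs$, which is the only attacker of $ss'$. So a paracoherent extension contains $ss'$ exactly when it does not contain $rs$. Thus $ss'$ is skeptically accepted if and only if $\Phi$ is false. ∎

In verification the matching is given, so it cannot encode the assignment $\alpha$. We encode $\alpha$ instead by the choice of whom certain persons wait for.

**Theorem 6.** *Verification of paracoherent extensions is $\Sigma_2^P$-complete, both on arbitrary AFs and on tight instances.*

*Proof.* We use bundles for the variables $\xi_i$ and $\eta_j$ and for a new variable $\omega$. Each bundle supplies a separate copy for every use below.

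*Construction.* Each input wire is the person $a''$ of its own sequence
$$zz',\quad za,\quad aa',\quad a'a''$$
on five new persons. We call $za$ an *input pair*. If none of the four pairs is selected, the wire carries $1$. If only $za$ is selected, it carries $0$, and the accepted pairs are $zz'$ and $a'a''$.

After sorting the bundles, we add a *choice gadget* for each $i\le \ell$. Take a renewed copy $c_i$ of $\xi_i$, a renewed copy $g_i$ of $\omega$, and new persons $h_i,h_i',h_i''$. Append the pairs
$$c_ih_i,\quad g_ih_i,\quad h_ih_i',\quad h_i'h_i''.$$
The outputs are the wires $g_i$ and $h_i''$. A direct run gives the following table.

| Selected pairs of the gadget | Output $h_i''$ when both inputs are $0$ | Output $g_i$ when the input $g_i$ is $1$ |
|---|---|---|
| only $c_ih_i$ | $0$ | $1$ |
| only $g_ih_i$ | $0$ | $0$ |
| none | $1$ | the input bit of $c_i$ |

Finally, we test the conjunction of all agreement wires with $B_0\vee B_1$, where
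$$B_0=\neg\omega\wedge\bigwedge_i\neg\xi_i\wedge\bigwedge_j\neg\eta_j\wedge\bigwedge_i\neg h_i'',\qquad
B_1=\omega\wedge\bigwedge_i(g_i\leftrightarrow\neg\xi_i)\wedge\neg\varphi(\xi,\eta).$$
Here $g_i$ and $h_i''$ are the outputs of the choice gadgets.

The construction takes polynomial time. If nothing is selected, all inputs are $1$. Then $B_0$ is false, and $B_1$ is false by the last row of the table. So $q=1$, and the instance is tight.

For $\alpha\in\{0,1\}^\ell$, let $S_\alpha$ consist of all input pairs, the pairs $c_ih_i$ with $\alpha_i=0$, and the pairs $g_ih_i$ with $\alpha_i=1$. In its run all inputs are $0$. In each choice gadget only $h_i'h_i''$ is accepted, and all five persons end the gadget with bit $0$. Hence $B_0$ holds, and the set of accepted pairs does not depend on $\alpha$. So all the sets $S_\alpha$ are stabilizers of one matching $A^*$, which is computable in polynomial time.

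*Every stabilizer $S$ of $A^*$ contains some $S_\alpha$.* Each pair $aa'$ lies outside $A^*$, so it is attacked by $A^*\cup S$. Its only attacker is $za$, which is not in $A^*$. Hence $za\in S$. Similarly, $h_ih_i'\notin A^*$, and its only attackers are $c_ih_i$ and $g_ih_i$. Neither is in $A^*$, so one of them is in $S$.

It follows that $A^*$ is paracoherent if and only if some $S_\alpha$ is a minimal stabilizer.

*The stabilizer $S_\alpha$ is minimal if and only if $\varphi(\alpha,\beta)$ holds for all $\beta$.* Let $S'\subsetneq S_\alpha$ be a stabilizer. In its run all bundles are constant, and $B_0$ or $B_1$ holds.

If $B_0$ held, then $S'$ would contain all input pairs. By the table, it would also contain a pair of each choice gadget. This would give $S'=S_\alpha$. So $B_1$ holds, and in particular $\omega=1$.

By the table, the condition $g_i\leftrightarrow\neg\xi_i$ now excludes the last row. It forces $\xi_i=0$ in the first row and $\xi_i=1$ in the second. Hence $\xi=\alpha$, and $\varphi(\alpha,\beta)$ is false for the value $\beta$ of $\eta$.

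Conversely, suppose that $\varphi(\alpha,\beta)$ is false. Remove from $S_\alpha$ the input pairs of $\omega$, those of each $\xi_i$ with $\alpha_i=1$, and those of each $\eta_j$ with $\beta_j=1$. In the run of this proper subset, all bundles are constant and $B_1$ holds. So the subset is a stabilizer.

Thus $A^*$ is paracoherent if and only if $\Phi$ is true. ∎

The hardness does not depend on the lists being incomplete.

**Corollary 2.** *For paracoherent semantics, credulous reasoning and verification are $\Sigma_2^P$-complete, and skeptical reasoning is $\Pi_2^P$-complete, on instances with complete lists whose AF has exactly one cycle.*

*Proof.* In the instances above, append all missing pairs to the ends of the lists, following one global order. A new pair attacks only later new pairs, so no cycle is created.

For the same reason, a set is a stabilizer exactly when its old pairs form a stabilizer of the old AF. So the minimal stabilizers are unchanged. If such an $S$ is a stabilizer of $A$ in the old AF, then $A$ has a unique completion by new pairs that $S$ stabilizes in the new AF. Every set stabilized by $S$ in the new AF arises in this way. Hence acceptance of old pairs is unchanged.

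The added pairs depend only on which persons occur in $A\cup S$. In the proof of Theorem 6, the persons occurring in $A^*\cup S_\alpha$ are the same for all $\alpha$. So $A^*$ has one common completion, which is paracoherent exactly when $A^*$ is. ∎

## 6 Related Work

We compare our results first with those on argumentation semantics and then with those on matching. We end with the sources of our techniques.

### 6.1 Argumentation Semantics

Amendola and Ricca (2019) relate paracoherent extensions to the semi-equilibrium models of logic programs (Amendola et al. 2016). From this relation they obtain the second-level completeness of credulous and skeptical reasoning on arbitrary AFs. These bounds agree with those for the semi-stable and stage semantics. They do not consider verification.

Our results separate these semantics in two ways, unless the polynomial hierarchy collapses. First, verification is in coNP for the semi-stable and stage semantics (see Dvořák and Dunne 2018), while it is $\Sigma_2^P$-complete here. Second, stable, preferred and semi-stable reasoning take polynomial time on AFs that become acyclic after deleting a bounded number of arguments (Ordyniak and Szeider 2011). The AFs of Theorems 5 and 6 become acyclic after deleting one.

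For minimization by cardinality, the comparison favours stabilizers. The pairs outside $A\cup A^+$ are the blocking pairs of a matching $A$. So the cardinality version of stage semantics asks for a matching with the fewest blocking pairs. This problem is NP-hard (Abraham et al. 2006), even for lists of length at most three (Biró et al. 2012). By Theorem 4, the cardinality version of paracoherent semantics is tractable on all instances with strict preferences.

### 6.2 Roommates Instances without Stable Matchings

Tan (1990) showed that removing one member of each odd party yields a largest matching that is stable among the persons it houses. The upper bound in Theorem 2 uses his construction, and the bound $|A|\le\mu(I)$ also follows from his result. The number of odd parties likewise measures the least total change of capacities that restores stability (Glitzner 2026).

The closest result to Theorem 2 is due to Chen and Schlotter (2025), who extend work of Boehmer et al. (2021). They compute the least number of persons to delete so that a given pair lies in a stable matching. Their answer also counts odd parties and certain fixed points of a truncated instance, and we follow this scheme. Their lower bound rests on the incremental analysis of Tan and Hsueh (1995).

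Waiting differs from deletion. For instance, two persons who rank each other first can be deleted, but neither can wait. Theorem 1 is proved by a direct count that handles arbitrary demands, and its two extra terms yield Theorem 3. The intractable control problems of Chen and Schlotter are NP-complete, whereas those in Theorems 5 and 6 lie one level higher.

Other solution concepts for these instances include Q-stable matchings (Biró et al. 2016) and the semi-stable outcomes of Herings and Zhou (2026), which should not be confused with semi-stable extensions. Herings and Zhou report that the rural hospitals theorem fails for their outcomes.

### 6.3 Techniques

Choice maps are a form of the pre-matchings of Adachi (2000). Comparing two injections, as in Theorem 1, is the classical way to prove the rural hospitals theorem (see Gusfield and Irving 1989).

The gate (3), and the view of stable matching as a comparator circuit without copying, come from Mayr and Subramanian (1992) and Subramanian (1994). The formula $\psi$ follows the minimal-model construction of Eiter and Gottlob (1993). Using a preference triangle to force a person to be matched is a standard device, also used by Chen and Schlotter (2025). The bundles, flagged switches and choice gadgets are what allow these tools to work when a stabilizer may contain any pair.

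## 7 Conclusion

We have studied paracoherent semantics on the problem that motivated it. Under strict preferences, stabilizers of least size reproduce the behaviour of the Shrek example on every instance. They keep all outsiders alone, house as many persons as any stabilizer allows, and support polynomial-time reasoning.

Subset-minimal stabilizers guarantee neither of the first two properties. One paracoherent extension can still be found in polynomial time. However, reasoning over all of them, or recognizing one, is complete for the second level already with lists of length three and a single cycle.

The proof of Theorem 1 uses strict preferences and rooms for two. Whether a comparable inequality holds with ties, or for persons who may have several partners, remains open.
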